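# Square-Root Feedback for Exact Cost-Increment Descent: Acceleration under Coercivity and a Matching Single-Input Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study descent methods based on the exact cost-increment formula for semilinear evolution equations with finitely many bounded controls, $C^{1,1}$ data and control weight $\alpha\in[0,1]$. On a strictly convex linear-quadratic problem, the usual feedback can cycle forever if $\alpha=0$, and can need order $1/\alpha$ iterations to halve the error if $\alpha>0$. We replace it by a feedback that, for $\alpha=0$, corrects the control by the square root of the switching function. The method is monotone, uses neither step sizes nor momentum, and all its weak* cluster points are Pontryagin extremals. Near a minimizer satisfying a coercivity condition, which for additive controls admits singular arcs, the error after $n$ iterations is $O(n^{-2}e^{-c\sqrt\alpha\,n})$. Conversely, take any coercive $C^{2,1}$ problem with one constant actuator in the domain of the generator and an arc on which the control bounds are inactive. For large $n\lesssim\alpha^{-1/2}$, no method that makes the exact increment nonpositive pointwise in time can improve on $n^{-2}$ in the worst case over initial controls. We also prove rates for two sample-and-hold implementations.

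## I. INTRODUCTION

Semilinear evolution equations with finitely many bounded inputs model many actuated distributed systems. Their numerical optimization is hardest when the weight $\alpha$ of the control energy is small or zero, since singular arcs may then appear. For convex problems, gradient-type methods have error bounds of order $1/n$ for $\alpha=0$ and $e^{-c\alpha n}$ for $\alpha>0$ [1]. Momentum improves these to $1/n^2$ and $e^{-c\sqrt\alpha\,n}$ [2]. Both kinds of method need a step size.

Exact cost-increment formulas lead to another family of methods, in which a feedback rebuilds the control in time order and the cost never increases. The idea goes back to Krotov [3] and Srochko [4], and related schemes are standard in quantum control [5]. It was developed for nonlinear systems by Pogodaev and Staritsyn [6], and for semilinear equations on Banach spaces by Chertovskih, Pogodaev, Staritsyn and Aguiar [7]. The latter paper leaves open the solvability of the closed loop, and does not identify the limit of the iterates or their speed. Among the closest convergence results, [8] relies on a positive control weight and a Łojasiewicz inequality. Ref. [9] obtains unaccelerated rates for the Itoh–Abe discrete gradient, the finite-dimensional counterpart of the increment formula.

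The main contribution of this paper is an accelerated feedback, together with a proof that its rate is the best available to monotone sweeps on coercive single-input problems with a singular arc and a regular actuator. Section II fixes the assumptions and gives the key estimate for the switching function. Section III shows that the feedback of [7] can fail and introduces the new one. It then states convergence to extremals (Theorem 1), the accelerated rate under coercivity (Theorem 2), the lower bound (Theorem 3), and sample-and-hold versions (Theorem 4). All proofs are in the appendix.

Two ideas are borrowed. Acceleration without momentum is classical for successive over-relaxation of linear systems [10], where it can be derived from a bound on the triangular part of the matrix [11]. Estimate (7) below is a nonlinear bound of that kind. Cubic penalties are familiar from Newton's method [12]; here one is applied pointwise in time. To our knowledge, neither an accelerated rate nor a lower bound for the whole family was known for exact-increment descent.

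## II. Problem Setting and Analytical Foundations

Let $X$ be a real Banach space, $I=[0,T]$, and $U\subset\mathbb R^m$ a convex compact set of diameter $R$. For $\alpha\in[0,1]$, consider
$$
(\mathbf P)\qquad \inf\Big\{\mathcal I[u]\doteq\ell(x^u_T)+\frac\alpha2\int_I|u(t)|^2dt:\ u\in\mathcal U\doteq L^\infty(I;U)\Big\},
$$
where $x^u$ is the mild solution of
$$
\dot x_t=Ax_t+f_t(x_t)+G_t(x_t)u(t) \tag{1}
$$
with a fixed initial state. The operator $A$ generates a $C_0$ semigroup $(S_t)$ on $X$. A running state cost is included by adding one scalar state.

### A. Notation, Standing Assumptions & Preliminaries

We write $\|\cdot\|_p$ for the norm of $L^p(I;\mathbb R^m)$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ pairing. Positive constants $c,C$ may change from line to line. **They never depend on $\alpha$ or on the iteration.**

Assumption $(\mathbf A)$ holds throughout. The other two are used only where stated.

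- $(\mathbf A)$ The maps $f_t$, $G_t$, $\ell$ are Fréchet differentiable. They and their derivatives are strongly measurable in $t$, and are bounded and Lipschitz on bounded subsets of $X$, uniformly in $t$. The trajectories $x^u$, $u\in\mathcal U$, exist on $I$ and lie in one bounded set.
- $(\mathbf B)$ The control is additive: $G_t(\mathrm x)=G_t$.
- $(\mathbf C)$ Assumption $(\mathbf B)$ holds, and $f_t,\ell$ have second derivatives with the properties listed in $(\mathbf A)$.

Smooth single-input problems $\dot x=f(x)+uG(x)$ in $\mathbb R^d$, with complete $G$ and uniformly bounded trajectories, satisfy $(\mathbf C)$ after Goh's substitution $x=e^{yG}(\tilde x)$, $\dot y=u$. This substitution does not change $\mathcal I$ or the iterations studied below.

Let $J^u_{s,t}$ be the evolution operator of (1) linearized in the state along $(x^u,u)$, and put
$$
\psi^u_t\doteq D\ell(x^u_T)J^u_{t,T},\qquad g^u(t)\doteq G_t(x^u_t)'\psi^u_t,\qquad \nabla\mathcal I[u]\doteq g^u+\alpha u. \tag{2}
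$$
A control $u$ is an *extremal* if $\langle\nabla\mathcal I[u],w-u\rangle\ge0$ for all $w\in\mathcal U$. This is Pontryagin's principle for $(\mathbf P)$.

For a baseline $\bar u\in\mathcal U$ and a new control $u\in\mathcal U$, define the correction, the *hybrid* controls and the *switching function* by
$$
v\doteq u-\bar u,\qquad \chi_s\doteq u\triangleright_s\bar u\doteq\mathbf 1_{[0,s)}u+\mathbf 1_{[s,T]}\bar u,\qquad \sigma(t)\doteq g^{\chi_t}(t).
$$
Equivalently, $\sigma(t)=G_t(x^u_t)'D\bar p_t(x^u_t)$, where $\bar p_t(\mathrm x)$ is the terminal cost reached from $(t,\mathrm x)$ under $\bar u$. Thus $\sigma$ is a feedback of the current state. The exact increment formula of [7] reads
$$
\mathcal I[\bar u]-\mathcal I[\chi_s]=\int_0^s d(t)\,dt,\qquad d\doteq-\sigma\cdot v-\frac\alpha2\big(|u|^2-|\bar u|^2\big). \tag{3}
$$
A short proof under $(\mathbf A)$ is included in the appendix.

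We call $u$ a *forward monotone sweep* of $\bar u$ if $d\ge0$ a.e., that is, if $s\mapsto\mathcal I[u\triangleright_s\bar u]$ is nonincreasing. It is a *backward monotone sweep* if $s\mapsto\mathcal I[\bar u\triangleright_s u]$ is nondecreasing.

### B. Regularity of the Switching Function

We measure control variations by a seminorm $N$. In general $N(e)=\|e\|_1$. Under $(\mathbf B)$ we may instead take the weaker *state seminorm*
$$
N(e)^2\doteq\|z^e_T\|_X^2+\int_I\|z^e_t\|_X^2\,dt,\qquad z^e_t\doteq\int_0^tS_{t-s}G_s\,e(s)\,ds. \tag{4}
$$
Unless stated otherwise, either choice is allowed. Put $N_\alpha(e)^2\doteq N(e)^2+\alpha\|e\|_2^2$.

**Lemma 1.** *There is $L>0$ such that, for all $u,\bar u,w,w'\in\mathcal U$ and $e\in L^\infty(I;\mathbb R^m)$,*
$$
\sup_t|g^w(t)-g^{w'}(t)|\le L\|w-w'\|_1, \tag{5}
$$
$$
|\langle g^w-g^{w'},e\rangle|\le L\,N(w-w')\,N(e), \tag{6}
$$
$$
|\langle\sigma-g^{\bar u},e\rangle|\le L\,\|v\|_2\,N(e). \tag{7}
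$$
*Moreover, the maps $w\mapsto x^w\in C(I;X)$ and, for each $t$, $w\mapsto g^w(t)$ are weak\* continuous on $\mathcal U$.*

Estimate (7) is the source of the acceleration. With the choice (4), it says that the switching function and the true gradient act almost identically on any variation that barely moves the state.

### C. Coercivity at a Minimizer

The rates require the following condition.

- $(\mathbf S)$ There are $u^*\in\mathcal U$, $\mu\in(0,1]$ and $r\in(0,\infty]$ such that
$$
\Gamma(u)\doteq\langle\nabla\mathcal I[u],u-u^*\rangle\ge\mu\,N_\alpha(u-u^*)^2
$$
for all $u\in\mathcal U$ with $N(u-u^*)\le r$.

Under $(\mathbf S)$, constants may also depend on $\mu$ and $r$. Conditions of this type are used in the stability theory of affine problems [13], [14]. They follow from standard sufficient conditions; part (b) below has the form used in [15].

**Lemma 2.**

*(a) Suppose that $u\mapsto\ell(x^u_T)$ is convex and that $\mathcal I[u]-\mathcal I[u^*]\ge\mu_0N(u-u^*)^2$ on $\mathcal U$ for some $\mu_0>0$. Then $(\mathbf S)$ holds with $r=\infty$ and $\mu=\min\{\mu_0,1/2\}$.*

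*(b) Assume $(\mathbf C)$, let $N$ be given by (4), and let $u^*$ be an extremal. Suppose that, for some $\tau>0$ and $\mu\in(0,1]$, one has $\mathcal I''[u^*](e,e)\ge2\mu N_\alpha(e)^2$ for all $e\in\mathcal U-u^*$ with $\langle\nabla\mathcal I[u^*],e\rangle\le\tau N(e)$. Then $(\mathbf S)$ holds for some $r>0$.*

Nothing is assumed about the number or arrangement of bang and singular arcs. Set
$$
E(u)\doteq\mathcal I[u]-\mathcal I[u^*],\qquad \mathcal B\doteq\{u\in\mathcal U:\ N(u-u^*)<r,\ E(u)<\mu r^2/4\}.
$$
The set $\mathcal B$ is an $L^1$ neighborhood of $u^*$ in $\mathcal U$, and $\mathcal B=\mathcal U$ if $r=\infty$.

**Lemma 3.** *Assume $(\mathbf S)$. Then $u^*$ is an extremal, and for $N(u-u^*)\le r$,*
$$
\tfrac\mu2N_\alpha(u-u^*)^2\le E(u)\le(1+L/\mu)\,\Gamma(u). \tag{8}
$$
*If $N(\bar u-u^*)<r$ and $E(\chi_s)<\mu r^2/2$ for all $s$, then $N(\chi_s-u^*)<r$ for all $s$. The same holds for the hybrids $\bar u\triangleright_su$. In particular, a monotone sweep starting in $\mathcal B$ stays in $\mathcal B$ together with its hybrids.*

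## III. Square-Root Feedback and the Rate of Monotone Descent

The method of [7] uses the *greedy* sweep, in which $u(t)$ minimizes $\sigma(t)\cdot\mathrm u+\frac\alpha2|\mathrm u|^2$ over $\mathrm u\in U$. For $\alpha=0$, the closed loop may slide along $\sigma=0$, where (3) gives no decrease. This can happen at every iteration. Consider the damped oscillator with state $x_t\in\mathbb C$, $U=[-1,1]$ and $T=8\pi/(3\sqrt3)$:
$$
\dot x=(i-\tfrac12)x+u,\quad x_0=0,\qquad \mathcal I[u]=\tfrac12|x_T|^2+\tfrac12\int_I\big(|x_t|^2+\alpha u(t)^2\big)dt. \tag{9}
$$
This problem is strictly convex. It satisfies $(\mathbf S)$ in the state seminorm, with $u^*=0$, $\mu=1$ and $r=\infty$.

**Proposition 1.** *Start the greedy iteration for (9) from $u^0=\epsilon w$, where $w(t)=\frac54+\sin\big(\frac{\sqrt3}2t-\frac\pi6\big)$.*

*(a) If $\alpha=0$ and $0<\epsilon\le4/9$, the iterates are unique and $u^n=(-1)^nu^0$. The cost never decreases, and no iterate is an extremal.*

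*(b) If $\alpha>0$ and $\epsilon>0$ is small enough, depending on $\alpha$, then $E(u^n)\ge E(u^0)/2$ for all $n\le c/\alpha$.*

We therefore define the *square-root sweep* by the closed-loop relation
$$
u(t)=\arg\min_{\mathrm u\in U}\Big\{\sigma(t)\cdot\mathrm u+\frac\alpha2|\mathrm u|^2+\frac{\sqrt\alpha}2|\mathrm u-\bar u(t)|^2+\frac13|\mathrm u-\bar u(t)|^3\Big\}. \tag{10}
$$
For $m=1$ and $\alpha=0$, with $\Pi_U$ the projection onto $U$, this is
$$
u(t)=\Pi_U\Big(\bar u(t)-\operatorname{sgn}\sigma(t)\,\sqrt{|\sigma(t)|}\Big).
$$
The rule involves none of the constants $L,\mu,r$. We do not claim uniqueness for (10). The next two theorems hold for every choice of solutions.

**Theorem 1.** *For every $\bar u\in\mathcal U$, relation (10) has a solution. Every solution is a forward monotone sweep, and $\delta\doteq\mathcal I[\bar u]-\mathcal I[u]$ satisfies*
$$
\delta\ge\sqrt\alpha\,\|v\|_2^2+\|v\|_3^3, \tag{11}
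$$
$$
\langle\nabla\mathcal I[\bar u],e\rangle\le\delta+R\|v\|_2^2+(L+2)\|v\|_2\,N_\alpha(e)\qquad\forall e\in\bar u-\mathcal U. \tag{12}
$$
*Every weak\* cluster point of a sequence of square-root sweeps is an extremal.*

**Theorem 2 (accelerated rate).** *Assume $(\mathbf S)$. There is $c>0$ such that every sequence of square-root sweeps with $u^0\in\mathcal B$ satisfies*
$$
E(u^n)\le\frac{1}{c^2n^2}\,\big(1+c\sqrt\alpha\big)^{1-n},\qquad n\ge1. \tag{13}
$$

In the setting of Lemma 2(a), this holds for every initial control. On example (9), the cycle is replaced by the rate $n^{-2}$, and the time scale $1/\alpha$ by $1/\sqrt\alpha$.

The next result shows that a different feedback cannot do better.

**Theorem 3 (lower bound for all monotone sweeps).** *Assume $(\mathbf C)$ with $m=1$ and $G_t\equiv h\in D(A)\setminus\{0\}$, and assume $(\mathbf S)$ with the state seminorm. Suppose that $u^*(t)\pm\eta\in U$ a.e. on an interval $[a,b]$, where $a<b$ and $\eta>0$. Then there are $c,C,n_0>0$, depending only on the data and on $\mu,r,\eta,a,b$, with the following property.*

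*For each $n\ge n_0$ with $\alpha n^2\le c$, there is $u^0\in\mathcal B$ with $E(u^0)\le Cn^{-2}$ such that*
$$
E(u^n)\ge c\,n^{-2}
$$
*for every sequence in which each $u^{j+1}$ is a forward or backward monotone sweep of $u^j$.*

For $\alpha=0$, the interval $[a,b]$ is a singular arc and $n$ is not bounded above. Theorems 2 and 3 then give, on **each** problem satisfying these hypotheses,
$$
\sup_{u^0\in\mathcal B}\ \ \inf_{\text{monotone sweeps}}E(u^n)\asymp n^{-2}\qquad(n\to\infty),
$$
and (10) attains this order. The infimum covers greedy, relaxed and proximal feedbacks with any weights. It even covers sweeps designed with full knowledge of $u^*$. For small $\alpha>0$, the theorem shows that the time scale $1/\sqrt\alpha$ in (13) cannot be shortened.

The hard initial control depends on $n$. The bound does not apply to methods outside this family, such as shooting with a known arc structure [16].

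### A. Implementation via Sample-and-Hold Updates

Fix a partition $0=t_0<\dots<t_M=T$ of mesh $\Delta$. When the sweep reaches $t_j$, the hybrid $w_j\doteq\chi_{t_j}$ is known. On $[t_j,t_{j+1})$ we use (10) with $\sigma$ replaced by one of two approximations $\tilde\sigma$.

- *Zero-order hold:* $\tilde\sigma$ is any measurable function with $|\tilde\sigma(t)-g^{w_j}(t)|\le\varepsilon$. This update is explicit. The sampled state is transported by the baseline flow, and $\varepsilon$ accounts for finite differences such as those in [7].
- *First-order hold,* under $(\mathbf C)$: $\tilde\sigma(t)=g^{w_j}(t)+\int_{t_j}^tK^{w_j}(t,s)v(s)\,ds$. Here $K^w$ is the kernel of the second derivative of $w\mapsto\ell(x^w_T)$, given in (16). This linearizes the feedback in the state, using the first- and second-order adjoints along $w_j$.

**Theorem 4.** *Assume $(\mathbf S)$ and $u^0\in\mathcal B$. There is $c_0>0$ with the following properties.*

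*(a) With the zero-order hold and $\Delta^2+\varepsilon\le c_0$, one has $E(u^n)\le C(n^{-2}+\Delta^2+\varepsilon)$ for all $n\ge1$.*

*(b) Under $(\mathbf C)$, with the first-order hold and $\Delta\le c_0$, the update is solvable, the cost is nonincreasing, and (13) holds with a smaller $c$.*

Part (b) has no error floor. A fixed number of samples per sweep gives the accelerated rate to any accuracy.

### B. Illustration: Reaction–Diffusion Tracking

On the circle $\mathbb T^1$, with continuous initial data, consider
$$
\partial_t\rho=\nu\,\partial_{\theta\theta}\rho+\rho-\rho^3+u_1\cos\theta+u_2\sin\theta,
$$
$$
\mathcal I[u]=\tfrac12\|\rho_T-\hat\rho_T\|_{L^2}^2+\tfrac12\int_I\|\rho_t-\hat\rho_t\|_{L^2}^2\,dt,
$$
where $\nu>0$, $\alpha=0$, and the target $\hat\rho$ is continuous. Take $X=C(\mathbb T^1)\times\mathbb R$. The comparison principle bounds the trajectories, so $(\mathbf A)$ and $(\mathbf C)$ hold.

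If $\xi$ is the linearized response to $e$ and $\psi$ is the adjoint state, then
$$
\mathcal I''[u](e,e)=\|\xi_T\|^2_{L^2}+\iint(1-6\rho\psi)\,\xi^2\,d\theta\,dt,\qquad \|\psi\|_\infty\le C\|\rho-\hat\rho\|_\infty .
$$
Also $z^e_t=\xi_t-\int_0^tS_{t-s}(1-3\rho_s^2)\xi_s\,ds$ lies in the span of $\cos\theta$ and $\sin\theta$, where all norms are equivalent. Hence $N(e)^2\le C\big(\|\xi_T\|_{L^2}^2+\int_I\|\xi_t\|_{L^2}^2dt\big)$.

By Lemma 2(b), the rate $n^{-2}$ holds near every extremal whose tracking error is uniformly small enough. Suppose further that only one actuator is used, and that $\hat\rho$ is generated by an admissible control which stays away from the bounds on some interval. Then Theorem 3 shows that this rate is optimal among monotone sweeps.

## IV. CONCLUSION

Pointwise minimization of the exact increment can stall even on convex problems. The square-root feedback removes this obstruction and, under $(\mathbf S)$, converges at an accelerated rate. In the single-input setting of Theorem 3, no monotone sweep has a better worst-case order. Whether sweeps that couple several channels can be faster remains open, as does the optimal rate on singular arcs of higher order, where $(\mathbf S)$ fails.

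## Appendix: Proofs of Main Results

### A. Proof of Lemma 1 and of Formula (3)

1) Grönwall's inequality gives $\sup_t\|x^w_t-x^{w'}_t\|\le C\|w-w'\|_1$. At time $t$, the coefficients of the two linearized equations therefore differ in operator norm by at most $C(\|w-w'\|_1+|w(t)-w'(t)|)$. Hence $\|J^w_{s,t}-J^{w'}_{s,t}\|\le C\|w-w'\|_1$, and (5) follows. For $N=\|\cdot\|_1$, so do (6) and (7).

By Duhamel's formula, the derivative of $w\mapsto\ell(x^w_T)$ in an admissible direction $e$ is $\langle g^w,e\rangle$. With (5), this gives
$$
\ell(x^{w'}_T)-\ell(x^w_T)=\langle g^w,w'-w\rangle+O(\|w'-w\|_1^2).
$$
For a partition $\pi=(s_j)$ of $I$, put $\sigma^\pi(t)\doteq g^{\chi_{s_j}}(t)$ on $[s_j,s_{j+1})$. By (5), $\sigma^\pi\to\sigma$ uniformly on $[0,T)$ as the mesh tends to zero, so $\sigma$ is measurable. Summing the last expansion over consecutive hybrids and refining $\pi$ proves (3).

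2) Assume $(\mathbf B)$ and let $N$ be given by (4). Note that $N(e)\le C\|e\|_1$. Let $\xi^w$ solve
$$
\xi^w_t=z^e_t+\int_0^tS_{t-s}Df_s(x^w_s)\,\xi^w_s\,ds,
$$
so that $\langle g^w,e\rangle=D\ell(x^w_T)\xi^w_T$. Grönwall's inequality gives $\|\xi^w_t\|\le\|z^e_t\|+C\int_0^t\|z^e_s\|ds$. It gives the same bound for $x^w_t-x^{w'}_t$ in terms of $z^{w-w'}$. Writing $|z|_*^2\doteq\|z_T\|^2+\int_I\|z_t\|^2dt$, we obtain
$$
|\xi^w|_*\le CN(e),\qquad |x^w-x^{w'}|_*\le CN(w-w'). \tag{14}
$$
Subtracting the equations for $\xi^w$ and $\xi^{w'}$ yields
$$
\sup_t\|\xi^w_t-\xi^{w'}_t\|\le C\int_I\|x^w_s-x^{w'}_s\|\,\|\xi^{w'}_s\|\,ds\le CN(w-w')N(e). \tag{15}
$$
Since $D\ell$ is bounded and Lipschitz on bounded sets, (6) follows.

3) The response (4) to $\mathbf 1_{[s,T]}e$ vanishes for $t\le s$ and equals $z^e_t-S_{t-s}z^e_s$ for $t\ge s$. Thus
$$
N(\mathbf 1_{[s,T]}e)\le N(e)+C\|z^e_s\|.
$$
Moreover,
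$$
\sigma^\pi-g^{\bar u}=\sum_{j\ge1}\mathbf 1_{[s_j,T]}\big(g^{\chi_{s_j}}-g^{\chi_{s_{j-1}}}\big)\quad\text{a.e.}
$$
Applying (6) to each term gives
$$
|\langle\sigma^\pi-g^{\bar u},e\rangle|\le C\sum_{j\ge1}\big(N(e)+\|z^e_{s_j}\|\big)\int_{s_{j-1}}^{s_j}|v|\,dt .
$$
As $z^e$ is continuous, the right-hand side tends to $C\int_I(N(e)+\|z^e_s\|)|v(s)|\,ds$. The Cauchy–Schwarz inequality proves (7).

4) Return to general $G$. The continuity argument follows [17]. The weak* topology on $\mathcal U$ is compact and metrizable, so let $w_k\to w$ weak*. For any $\gamma\in L^1(I;\mathcal L(\mathbb R^m;X))$,
$$
\sup_t\Big\|\int_0^tS_{t-s}\gamma(s)\,(w_k-w)(s)\,ds\Big\|\to0 .
$$
Indeed, for continuous $\gamma$ the kernel is uniformly continuous, so it can be uniformly approximated by a piecewise constant one. The primitives of $w_k-w$ tend to zero uniformly, which settles this case. The general case follows by density.

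Taking $\gamma(s)=G_s(x^w_s)$ and using Grönwall's inequality gives $x^{w_k}\to x^w$ uniformly. Taking $\gamma(s)=\mathbf 1_{[t,T]}(s)\,DG_s(x^w_s)[J^w_{t,s}\mathrm y]$ gives, in the same way, $J^{w_k}_{t,T}\mathrm y\to J^w_{t,T}\mathrm y$ for each $\mathrm y\in X$. Hence $g^{w_k}(t)\to g^w(t)$. ∎

### B. Proofs of Lemmas 2 and 3

*Second derivatives.* Assume $(\mathbf C)$. With all trajectories taken along $w$, set
$$
K^w(t,s)\doteq D^2\ell(x_T)[J_{t,T}G_t,J_{s,T}G_s]+\int_{\max\{t,s\}}^T\psi_q\,D^2f_q(x_q)[J_{t,q}G_t,J_{s,q}G_s]\,dq . \tag{16}
$$
In the direction $e$, the derivative of $x_q$ is $\xi_q=\int_0^qJ_{s,q}G_se(s)\,ds$. The derivative of $J_{t,T}$ is $\int_t^TJ_{q,T}D^2f_q(x_q)[\xi_q,J_{t,q}\,\cdot\,]\,dq$. Differentiating (2) along a segment therefore gives, for every $t$,
$$
g^{w+e}(t)-g^w(t)=\int_0^1\!\!\int_IK^{w+\theta e}(t,s)\,e(s)\,ds\,d\theta . \tag{17}
$$
By (14) and Grönwall's inequality, uniformly in the time arguments,
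$$
\|J^w_{s,t}-J^{w'}_{s,t}\|+\|\psi^w_t-\psi^{w'}_t\|+|K^w(t,s)-K^{w'}(t,s)|\le CN(w-w'). \tag{18}
$$

*Lemma 2.* Put $e=u-u^*$. In case (a), convexity gives $\Gamma(u)\ge E(u)+\frac\alpha2\|e\|_2^2$, which proves the claim.

In case (b), we have
$$
\mathcal I''[w](e,e)=\alpha\|e\|_2^2+D^2\ell(x^w_T)[\xi^w_T,\xi^w_T]+\int_I\psi^w_tD^2f_t(x^w_t)[\xi^w_t,\xi^w_t]\,dt .
$$
By (14), (15) and (18), this differs from $\mathcal I''[u^*](e,e)$ by at most
$$
C\Big(N(w-u^*)+\sup_t\|x^w_t-x^{u^*}_t\|\Big)N(e)^2 .
$$
The trajectories form a compact subset of $C(I;X)$ by Lemma 1. On this set, convergence in $|\cdot|_*$ implies uniform convergence. By (14), the last bound is therefore at most $\mu N(e)^2$ whenever $N(w-u^*)\le r$ and $r$ is small.

Let $N(e)\le r$. If $\langle\nabla\mathcal I[u^*],e\rangle\le\tau N(e)$, then
$$
\Gamma(u)=\langle\nabla\mathcal I[u^*],e\rangle+\int_0^1\mathcal I''[u^*+\theta e](e,e)\,d\theta\ge\mu N_\alpha(e)^2 .
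$$
Otherwise, (6) gives $\Gamma(u)\ge\tau N(e)-LN(e)^2+\alpha\|e\|_2^2$. This is at least $\mu N_\alpha(e)^2$ once $r\le\tau/(L+1)$. ∎

*Lemma 3.* Apply $(\mathbf S)$ to $u^*+\theta(w-u^*)$, divide by $\theta$, and let $\theta\downarrow0$. This shows that $u^*$ is an extremal.

Next, with $e=u-u^*$,
$$
E(u)=\int_0^1\langle\nabla\mathcal I[u^*+\theta e],e\rangle\,d\theta .
$$
The integrand is at least $\mu\theta N_\alpha(e)^2$ by $(\mathbf S)$. It is at most $\Gamma(u)+LN(e)^2\le(1+L/\mu)\Gamma(u)$ by (6). This proves (8).

Finally, the $N$-distance from a hybrid to $u^*$ is continuous in $s$. If it reached $r$, then (8) would give $E\ge\mu r^2/2$ at that hybrid, contrary to the assumption. ∎

### C. Proof of Proposition 1

Let $(Vu)(t)\doteq\operatorname{Re}x^u_t=\int_0^te^{-(t-s)/2}\cos(t-s)\,u(s)\,ds$. Since $\frac{d}{dt}|x|^2=-|x|^2+2u\operatorname{Re}x$,
$$
\mathcal I[u]=\langle Vu,u\rangle+\tfrac\alpha2\|u\|_2^2,\qquad \sigma=Vu+V^*\bar u .
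$$
Direct substitution shows that the trajectory of $w$ is
$$
x_t=\tfrac12+\sin\big(\tfrac{\sqrt3}2t-\tfrac\pi6\big)+i\big(1-\cos\tfrac{\sqrt3}2t\big).
$$
Both $w$ and $Vw$ are invariant under the reflection $t\mapsto T-t$, and this reflection conjugates $V$ to $V^*$. Hence $V^*w=Vw$.

(a) If $\bar u=\pm\epsilon w$, then $\sigma=V(u+\bar u)$. The admissible control $u=-\bar u$ gives $\sigma\equiv0$, so it is a greedy sweep. Conversely, any greedy sweep satisfies $\sigma\,(u+\bar u)\le0$, because $-\bar u(t)\in U$. Integrating gives $\mathcal I[u+\bar u]\le0$, and so $u=-\bar u$. By strict convexity, the only extremal is $0$.

(b) Without constraints, the greedy sweep is the bounded linear map $Q\doteq-(\alpha+V)^{-1}V^*$ on $L^\infty$. By (3) and scaling, it does not increase the norm $\sqrt{\mathcal I}$. The function $q\doteq Qw+w$ solves $(\alpha+V)q=\alpha w$. Therefore
$$
\mathcal I[q]\le\langle(\alpha+V)q,q\rangle=\alpha\langle w,q\rangle\le C\alpha\sqrt{\mathcal I[q]} .
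$$
The last step uses $q=\dot x^q-(i-\frac12)x^q$ and integration by parts. Thus $\sqrt{\mathcal I[q]}\le C\alpha$.

Since $Q^nw-(-1)^nw=\sum_{j<n}(-1)^{n-1-j}Q^jq$, we get
$$
\sqrt{\mathcal I[Q^nw]}\ge\sqrt{\mathcal I[w]}-Cn\alpha .
$$
As $\mathcal I[w]\ge\langle Vw,w\rangle>0$, this gives $\mathcal I[Q^nw]\ge\mathcal I[w]/2$ for $n\le c/\alpha$. For small $\epsilon$, these finitely many controls $\epsilon Q^nw$ are admissible. They are the greedy iterates, because $u=\Pi_U(-\sigma/\alpha)$ has only one solution by Grönwall's inequality. ∎

### D. Proofs of Theorems 1 and 2

*Existence.* The function minimized in (10) is strictly convex. Its minimizer is therefore unique and depends continuously on $(\sigma(t),\bar u(t))$. By Lemma 1, $u\mapsto\sigma(t)$ is weak* continuous for each $t$. Hence the right-hand side of (10) defines a weak* continuous self-map of the convex compact set $\mathcal U$. The Schauder–Tychonoff theorem gives a fixed point.

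*Estimates.* Omitting $t$, the optimality condition in (10) is
$$
\big(\sigma+\alpha u+(\sqrt\alpha+|v|)v\big)\cdot(\mathrm u-u)\ge0\qquad\forall\,\mathrm u\in U .
$$
Note that $d=-(\sigma+\alpha u)\cdot v+\frac\alpha2|v|^2$. Taking $\mathrm u=\bar u$ gives
$$
d\ge(\sqrt\alpha+|v|)\,|v|^2, \tag{19}
$$
which proves monotonicity and (11).

Taking $\mathrm u=\bar u-e$ gives
$$
(\sigma+\alpha u)\cdot(e+v)\le-(\sqrt\alpha+|v|)\,v\cdot(e+v)\le(\sqrt\alpha+|v|)\,|v||e| .
$$
Since $\alpha\le\sqrt\alpha$ and $|e|\le R$, it follows that
$$
\begin{aligned}
(\sigma+\alpha\bar u)\cdot e&=(\sigma+\alpha u)\cdot(e+v)-(\sigma+\alpha u)\cdot v-\alpha v\cdot e\\
&\le d+2\sqrt\alpha\,|v||e|+R|v|^2 .
\end{aligned} \tag{20}
$$
Integrate (20) and replace $\sigma$ by $g^{\bar u}$ using (7). This is (12).

*Cluster points.* The cost is bounded below, so $\delta\to0$ along the iteration, and $\|v\|_2\to0$ by (11). Then (12) gives
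$$
\limsup_n\,\langle g^{u^n}+\alpha u^n,u^n-w\rangle\le0\qquad\forall w\in\mathcal U .
$$
Along a subsequence converging weak* to $\hat u$, Lemma 1 and dominated convergence give $g^{u^n}\to g^{\hat u}$ in $L^1$. Also $\|\hat u\|_2\le\liminf\|u^n\|_2$. Hence $\hat u$ is an extremal, and Theorem 1 is proved.

*Rate.* By Lemma 3, the iterates stay in $\mathcal B$. Take $e=\bar u-u^*$ in (12). Condition $(\mathbf S)$ gives $N_\alpha(e)\le\sqrt{\Gamma(\bar u)/\mu}$, so by Young's inequality,
$$
\Gamma(\bar u)\le2\delta+\big(2R+(L+2)^2/\mu\big)\|v\|_2^2 .
$$
By (8), and by (11) with Hölder's inequality,
$$
E(\bar u)\le C_1\big(\delta+\|v\|_2^2\big),\qquad \delta\ge\sqrt\alpha\,\|v\|_2^2+T^{-1/2}\|v\|_2^3 . \tag{21}
$$
Thus at least one of $\delta$ and $\|v\|_2^2$ is no smaller than $E(\bar u)/(2C_1)$. As $E$ and $\alpha$ are bounded, both cases give
$$
\delta\ge2c\,\big(\sqrt\alpha+\sqrt{E(\bar u)}\big)\,E(\bar u). \tag{22}
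$$

If $E(u^n)=0$, there is nothing to prove. Otherwise put $a_j\doteq E(u^j)^{-1/2}$ for $j\le n$. From (22) and $(1-2x)^{-1/2}\ge1+x$, we get $a_{j+1}\ge(1+c\sqrt\alpha)\,a_j+c$. The arithmetic–geometric mean inequality now yields
$$
a_n\ge c\sum_{j<n}(1+c\sqrt\alpha)^j\ge cn\,(1+c\sqrt\alpha)^{(n-1)/2}.
$$
This is (13). ∎

### E. Proof of Theorem 3

We show that a monotone sweep can change a rapidly oscillating component of the control only by a small amount.

*1) Consequences of $h\in D(A)$.* For $y_t\doteq\int_0^te(s)\,ds$, integration by parts gives
$$
z^e_t=y_t\,h+\int_0^ty_s\,S_{t-s}Ah\,ds .
$$
Since $h\ne0$, Grönwall's inequality shows that $N$ is equivalent to Goh's norm [18]:
$$
N(e)^2\asymp y_T^2+\|y\|_2^2 . \tag{23}
$$

The constant function $h$ solves the linearized equation with forcing $-(Ah+Df_s(x^w_s)h)$. By Duhamel's formula,
$$
J^w_{t,q}h=h+\int_t^qJ^w_{s,q}\big(Ah+Df_s(x^w_s)h\big)ds .
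$$
It follows from (16) that $K^w$ is Lipschitz in $(t,s)$, uniformly in $w$. It also follows that $g^w$ is Lipschitz, with a.e. derivative
$$
\dot g^w(t)\doteq-\psi^w_t\big(Ah+Df_t(x^w_t)h\big).
$$
We use this expression for every $t$. By (18),
$$
|\dot g^w(t)-\dot g^{w'}(t)|\le C\big(N(w-w')+\|x^w_t-x^{w'}_t\|\big). \tag{24}
$$

*2) The diagonal of the kernel is positive.* Put $k(t)\doteq K^{u^*}(t,t)$. The extremal $u^*$ is interior on $[a,b]$, so $g^{u^*}+\alpha u^*=0$ a.e. there.

Fix $t\in[a,b]$ and take $e=\eta\mathbf 1_{I'}$, where $I'\subset[a,b]$ is an interval of small length $\lambda$ containing $t$. By $(\mathbf S)$, (23), (17), (18) and the Lipschitz continuity of the kernel,
$$
c\,\eta^2\lambda^2\le\Gamma(u^*+e)\le\eta^2\big(\alpha\lambda+\lambda^2k(t)+C\lambda^3\big).
$$
Hence $k(t)\ge c-C\lambda-\alpha/\lambda$. Fixing $\lambda$ small, we find $k_0,\alpha_0>0$ such that $k\ge k_0$ on $[a,b]$ whenever $\alpha\le\alpha_0$. The conditions $\alpha n^2\le c$ and $n\ge n_0$ will ensure $\alpha\le\alpha_0$.

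*3) An equation for the switching function.* Let $u$ be a forward monotone sweep of $\bar u\in\mathcal B$, and put $\bar E\doteq E(\bar u)$. By Lemma 3,
$$
N(\chi_t-u^*)\le C\sqrt{\bar E}\qquad\forall t\in I . \tag{25}
$$
For $s<t$, split
$$
\sigma(t)-\sigma(s)=\big[g^{\chi_t}(t)-g^{\chi_s}(t)\big]+\big[g^{\chi_s}(t)-g^{\chi_s}(s)\big].
$$
By (17), (18) and Step 1, this equals
$$
\int_s^t\big(K^{\chi_q}(q,q)\,v(q)+\dot g^{\chi_q}(q)\big)dq+O\big((t-s)^2\big).
$$
Summing over fine partitions removes the remainder. Thus $\zeta\doteq\sigma-g^{u^*}$ is Lipschitz, and
$$
\dot\zeta=kv+\beta,\qquad \beta(t)\doteq\big(K^{\chi_t}(t,t)-k(t)\big)v(t)+\dot g^{\chi_t}(t)-\dot g^{u^*}(t).
$$
Note that $x^{\chi_t}_t=x^u_t$ and $u=\chi_T$. Estimates (14), (18), (24) and (25) therefore give
$$
\|\zeta\|_\infty+\|\beta\|_1\le C\sqrt{\bar E}. \tag{26}
$$

*4) The effect of one sweep.* On $[a,b]$, the condition $d\ge0$ reads
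$$
\Big(\zeta+\alpha\big(\tfrac{u+\bar u}2-u^*\big)\Big)v\le0 .
$$
Hence $\zeta v\le0$ a.e. on the part of $[a,b]$ where $|\zeta|>\alpha R$. Write $\zeta=\zeta_1+\zeta_2$, where $\zeta_2$ is the truncation of $\zeta$ to $[-\alpha R,\alpha R]$. On that part,
$$
\tfrac d{dt}|\zeta_1|\le-k|v|+|\beta|,\qquad |\dot\zeta_1|\le k|v|+|\beta| .
$$
On the rest of $[a,b]$ we have $\zeta_1=0$, so both derivatives vanish a.e. In either case, $|\dot\zeta_1|\le2|\beta|-\frac d{dt}|\zeta_1|$. By (26),
$$
\int_a^b|\dot\zeta_1|\,dt\le\|\zeta\|_\infty+2\|\beta\|_1\le C\sqrt{\bar E}. \tag{27}
$$

Let $\omega\ge1$ be an integer multiple of $2\pi/(b-a)$, and put $\phi(t)\doteq\mathbf 1_{[a,b]}(t)\sin\omega(t-a)$. Multiply $kv=\dot\zeta_1+\dot\zeta_2-\beta$ by $\phi$, and integrate the middle term by parts. This gives
$$
|\langle kv,\phi\rangle|\le C\big(\sqrt{\bar E}+\alpha\omega\big). \tag{28}
$$

For a backward sweep, define $\sigma$ and $\zeta$ with the hybrids $\bar u\triangleright_tu$. Step 3 then gives $\dot\zeta=-kv+\beta$, with a remainder $\beta$ satisfying (26). The sign condition on $\zeta v$ is unchanged. Now $|\dot\zeta_1|\le2|\beta|+\frac d{dt}|\zeta_1|$, and (27) and (28) follow as before.

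*5) The initial control.* Let $B\ge\max\{1,2\pi/(b-a)\}$ be a constant to be fixed below, and choose an admissible frequency $\omega\in[Bn,2Bn]$. Assume $\alpha n^2\le1/(4B^2)$, so that $\alpha\le\omega^{-2}$. Set
$$
u^0\doteq u^*+\eta\phi\in\mathcal U .
$$
By (23), $N(\eta\phi)\le C/\omega$. Since $\langle\nabla\mathcal I[u^*],\phi\rangle=0$, estimate (6) gives $E(u^0)\le C\omega^{-2}$. For large $n_0$ we therefore have $u^0\in\mathcal B$ and $\alpha\le\alpha_0$.

Consider $\Lambda(u)\doteq\langle k(u-u^*),\phi\rangle$. Initially $\Lambda(u^0)\ge\eta k_0(b-a)/2$. All iterates lie in $\mathcal B$ and satisfy $E(u^j)\le E(u^0)$. By (28), each sweep changes $\Lambda$ by at most $C/\omega$, so $n$ sweeps change it by at most $C/B$. This $C$ does not depend on $B$. Fix $B$ so large that
$$
\Lambda(u^n)\ge\eta k_0(b-a)/4 .
$$
Finally, let $y_t\doteq\int_0^t(u^n-u^*)\,ds$. Since $k$ is Lipschitz, (23) and (8) give
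$$
\Lambda(u^n)=-\int_a^by\,(k\phi)'\,dt\le C\omega\,N(u^n-u^*)\le C\omega\sqrt{E(u^n)} .
$$
Thus $E(u^n)\ge c\,\omega^{-2}\ge c\,(2Bn)^{-2}$. ∎

### F. Proof of Theorem 4

Let $\varrho\doteq\tilde\sigma-\sigma$. Define $\tilde d$ as in (3) with $\tilde\sigma$ in place of $\sigma$, and put $\tilde\delta\doteq\int_I\tilde d\,dt$. Then $|d-\tilde d|\le|\varrho||v|$. The pointwise inequalities (19) and (20) hold for $\tilde\sigma$ and $\tilde d$. Whenever $N(\bar u-u^*)<r$, the derivation of (21) therefore gives
$$
E(\bar u)\le C\big(\tilde\delta+\|v\|_2^2+\|\varrho\|_1\big),\qquad \tilde\delta\ge\sqrt\alpha\,\|v\|_2^2+T^{-1/2}\|v\|_2^3 . \tag{29}
$$

(a) Put $\vartheta^2\doteq\Delta^2+\varepsilon$. By (5), $|\varrho(t)|\le\varepsilon+L\int_{t_j}^t|v|$ on $[t_j,t_{j+1})$. The Cauchy–Schwarz and Young inequalities give $\|\varrho\|_1\le C(\vartheta^2+\|v\|_2^2)$. They also give, for every $s$,
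$$
\int_0^s|\varrho||v|\,dt\le\int_0^s\big(\varepsilon|v|+L\Delta|v|^2\big)dt\le\frac12\int_0^s|v|^3dt+C\vartheta^3 .
$$
Since $\tilde d\ge|v|^3$, formula (3) yields
$$
\mathcal I[\bar u]-\mathcal I[\chi_s]\ge\frac12\int_0^s\tilde d\,dt-C\vartheta^3 . \tag{30}
$$

Fix a large constant $B$. If $E(\bar u)\ge B\vartheta^2$, the term $\vartheta^2$ can be absorbed in (29), and $\tilde\delta\ge cE(\bar u)^{3/2}$ as in (22). Then (30) gives $E(u)\le E(\bar u)-\frac c4E(\bar u)^{3/2}$. If $E(\bar u)<B\vartheta^2$, then (30) gives $E(u)\le2B\vartheta^2$.

By induction, $E(u^n)\le\max\{E(u^0),2B\vartheta^2\}$ and $N(u^n-u^*)<r$. Indeed, for small $c_0$, (30) keeps $E$ below $\mu r^2/2$ at all hybrids, so Lemma 3 applies. As in the proof of Theorem 2, the error is at most $Cn^{-2}$ until it falls below $B\vartheta^2$. After that it never exceeds $2B\vartheta^2$.

(b) On each cell, $\tilde\sigma(t)$ is weak* continuous in $v$, so the fixed-point argument of Theorem 1 gives a solution. By (17) and (18),
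$$
|\varrho(t)|\le C\Big(\int_{t_j}^t|v|\,ds\Big)^2,\qquad t\in[t_j,t_{j+1}).
$$
Hölder's inequality on each cell gives $\|\varrho\|_1\le C\|v\|_2^2$ and
$$
\int_0^s|\varrho||v|\,dt\le C\Delta^2\int_0^s|v|^3dt .
$$
If $C\Delta^2\le1/2$, then (30) holds with $\vartheta=0$. Hence no hybrid costs more than $\bar u$, the iterates stay in $\mathcal B$, and $\delta\ge\tilde\delta/2$. Now (29) implies (22) with a smaller $c$, and (13) follows. ∎
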